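# The Critical Dimension for Root-n Inference in Censored Quantile Linear Regression with Hölder Error Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the number $p$ of covariates may grow if a quantile regression coefficient is to be estimated at the root-$n$ rate from right-censored data. The covariates are sub-Gaussian and well conditioned. The conditional error density is Hölder of order $s\ge1$ and bounded below at the quantile. The censoring variable has an unknown distribution and is independent of the covariates and the response, and the inverse probability weights have a bounded fourth moment. When the constant in these bounds is large enough and $p\le n^{1-\eta}$ for a fixed $\eta>0$, the minimax rate in probability for one coefficient is
$$n^{-1/2}+\{p/(n\log n)\}^{(s+1)/2}.$$
For $p\le n$, a root-$n$ estimator that is uniformly asymptotically normal with mean zero exists if and only if $p=o(n^{s/(s+1)}\log n)$. For Lipschitz densities this reads $p=o(\sqrt n\log n)$, whereas the existing theory of smoothing estimation requires $p=o(n^{3/8})$. The rate is attained by a corrected smoothing estimator with Kaplan–Meier weights, which does not use $s$. The upper and lower bounds also apply to uncensored data.

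**Keywords:** censored quantile regression; high-dimensional data; smoothing estimation; Kaplan–Meier weights; minimax rate

**MSC:** 62N01; 62N02; 62C20

## 1. Introduction

For a fixed level $\tau\in(0,1)$, the quantile linear regression model [1] relates a response $y$ to covariates $x\in\mathbb R^p$ through
$$y=x^T\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau. \tag{1}$$
Tests and confidence intervals for a contrast $a^T\beta^*$ rest on a normal approximation, and much work has gone into the range of $p$ in which it is valid. For the classical estimator, Welsh [2] and He and Shao [3] allowed $p$ of order $n^{1/3}$, up to logarithms. Fernandes et al. [4] smoothed the check loss by convolution, and He et al. [5] showed that the resulting estimator is asymptotically normal when $p=o(n^{3/8})$.

In survival studies the response is often right-censored. He et al. [6] developed smoothing estimation for the censored quantile regression process, which requires a linear model over a range of levels. Wang et al. [7] treated a single level by weighting the smoothed loss with inverse censoring probabilities. They assumed a Lipschitz error density and a parametric censoring distribution, and gave a normal approximation, again for $p=o(n^{3/8})$. They left open the theory with a nonparametric estimate of the censoring distribution. For Kaplan–Meier (KM) weighted averages in fixed dimension, see Stute [8], Akritas [9] and Ausset et al. [10].

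These growth conditions are sufficient conditions for particular estimators. Plug-in methods are known to acquire a bias as $p$ grows: see Mammen [11] for the empirical distribution of residuals and Bai et al. [12] for the coverage of fitted quantiles. Such a bias can sometimes be removed. Lin et al. [13] showed that the jackknife takes smooth Z-estimators to dimensions of order about $n^{2/3}$. For worst-case smooth functionals of a Gaussian mean, Koltchinskii and Zhilova [14] found the trade-off between dimension and smoothness. To our knowledge, it was not known whether quantile regression has a limit below $p\asymp n$ that no estimator can overcome, even without censoring.

This paper finds that limit. We assume a well-conditioned sub-Gaussian design, an error density that is $s$-Hölder with $s\ge1$ and bounded below at zero, and independent censoring with a fourth-moment condition on the weights. Put
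$$\Delta_n=\Big(\frac{p}{n\log n}\Big)^{(s+1)/2},\qquad p_n^*=n^{s/(s+1)}\log n, \tag{2}$$
so that $\sqrt n\,\Delta_n=(p/p_n^*)^{(s+1)/2}$. There are two main contributions.

1. For $p\le n^{1-\eta}$, we correct the KM-weighted smoothing estimator so that its error in any given direction is an i.i.d. average plus $O(\Delta_n)+o_P(n^{-1/2})$. No model or smoothness is needed for the censoring distribution, or for the dependence of the error density on $x$.
2. When the constant defining the class is large enough, no estimator can remove the term $\Delta_n$. This holds even if the design and censoring distributions are known. Hence $p_n^*$ is the critical dimension, including its logarithmic factor.

Several ideas are borrowed. Estimating Taylor terms by placing independent estimators in their multilinear arguments follows Koltchinskii and Li [15]. Gaining a logarithm by unbiased estimation of an approximation of growing order goes back to Lepski et al. [16]. Oscillating alternatives are standard in deconvolution [17], and the induction on dimension in Lemma A4 resembles arguments for the Kac walk [18]. The new step in the lower bound is an inequality showing that unknown nuisance coefficients hide an oscillation of the error density, much as independent measurement errors would.

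Section 2 defines the estimator and states the theorems. Section 3 gives examples, and Sections 4 and 5 contain the discussion and conclusions. All proofs are in Appendix A.

## 2. Methods

Let $c\in(-\infty,\infty]$ be the censoring variable, $z=\min(y,c)$ and $\delta=\mathbb I(y\le c)$. We observe $n$ independent copies $o_i$ of $o=(x,z,\delta)$. Write
$$g(t)=\mathbb P(c\ge t),\qquad w=\delta/g(z).$$
By the KM estimator of $g$ we mean the left-continuous product-limit estimator, held constant to the right of the largest observation. It is strictly positive.

Let $K$ be a kernel as in A1 below, and let $\mathcal K(t)=\int_{-\infty}^tK(u)\,du$. Fix $\eta\in(0,1/2]$ and $A\ge1$, and set
$$N=\lfloor n/5\rfloor,\quad r=\sqrt{\frac{p+\log n}{N}},\quad D=\lceil\log n\rceil,\quad L=\lceil12/\eta\rceil,$$
$$h=\max\Big\{n^{-1/3},\frac{Ar}{\sqrt{\log n}}\Big\},\qquad h_1=(4D)^{L/2}h.$$
Split the first $5N$ observations into blocks $I_1,\dots,I_5$ of size $N$.

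**Step 1 (weights).** Compute the KM estimator $\hat g$ from $I_1$ and put $\hat w_i=\delta_i/\hat g(z_i)$.

**Step 2 (smoothing estimate).** Let $\ell$ be the convolution of the check loss $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$ with a Gaussian kernel of width $r^{4/5}$, as in [5,7]. Take
$$\hat\beta\in\operatorname*{argmin}_\beta\sum_{i\in I_2}\hat w_i\,\ell(z_i-x_i^T\beta),\qquad e_i=z_i-x_i^T\hat\beta.$$

**Step 3 (Hessian).** With $b_0=r^{1/3}$, let
$$\hat J=\frac1{2b_0N}\sum_{i\in I_3}\min(\hat w_i,b_0^{-1})\,\mathbb I(|e_i|\le b_0)\,x_ix_i^T.$$

**Step 4 (correction).** A *rule* $V$ assigns to an index set $B\subset I_4$ a vector $V(B)$, computed from the observations in $B$ and the output of Steps 1–3. Let $|B|=m$, and let $B'$ consist of the first $\lceil m/2\rceil$ elements of $B$. For each $k\le D$, fix disjoint subsets $B_{k1},\dots,B_{kk}$ of $B\setminus B'$, each of size $\lfloor m/(2k)\rfloor$. For a window width $b$, define
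$$T_0=\frac1{|B'|}\sum_{i\in B'}\hat w_i\{\mathcal K(-e_i/b)-\tau\}x_i,$$
$$T_k=\frac1{|B'|}\sum_{i\in B'}\hat w_i\frac{K^{(k-1)}(-e_i/b)}{k!\,b^k}\Big\{\prod_{j=1}^kx_i^TV(B_{kj})\Big\}x_i,\qquad 1\le k\le D,$$
$$R_b(V;B)=V(B_{11})-\hat J^{-1}\sum_{k=1}^DT_k. \tag{3}$$
Starting from $V_0=0$ and using $b=h_1$, define the rules
$$V_{l+1}(B)=R_{h_1}(V_l;B)-\hat J^{-1}T_0,\qquad 0\le l<L. \tag{4}$$

**Step 5 (final update).** Compute the KM estimator $\check g$ from $I_5$, and set
$$\tilde\beta^{(1)}=\hat\beta+R_h(V_L;I_4)-\hat J^{-1}\frac1N\sum_{i\in I_5}\frac{\delta_i}{\check g(z_i)}\{\mathcal K(-e_i/h)-\tau\}x_i. \tag{5}$$

Cyclic permutation of the blocks gives $\tilde\beta^{(1)},\dots,\tilde\beta^{(5)}$. The corrected smoothing estimator $\tilde\beta$ is their average. If a required set is empty or $\hat J$ is singular, the corresponding estimate is set to zero.

**Remark 1.** *Suppose that $V$ has mean $v$. Since the factors in $T_k$ are independent, $T_0+\dots+T_D$ is unbiased for the Taylor polynomial about $\hat\beta$ of the weighted smoothed score, evaluated at $\hat\beta+v$. Thus the means of the rules in (4) follow a Newton-type iteration on the population score. The final width $h$ may be smaller than $r$, the order of the error in the fitted values.*

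We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm. Fix $s\ge1$ and $M\ge1$, and let $s_0=\lceil s\rceil-1$. The assumptions are the following.

**A1.** The Fourier transform $\int K(t)e^{-iut}dt$ is real, even, infinitely differentiable, supported in $[-1,1]$, and equal to one near zero.

**A2.** Model (1) holds, and $\varepsilon$ has a conditional density $f_x$ given $x$. For almost every $x$,
$$f_x(0)\ge M^{-1},\qquad \max_{0\le j\le s_0}\|f_x^{(j)}\|_\infty\le M,\qquad |f_x^{(s_0)}(t)-f_x^{(s_0)}(t')|\le M|t-t'|^{s-s_0}\ \text{ for all }t,t'.$$

**A3.** The variable $c$ is independent of $(x,y)$, and $\mathbb E\,g(y)^{-3}\le M$. In particular, $\mathbb Ew^4\le M$.

**A4.** For every unit vector $u$, $\mathbb E(u^Tx)^2\ge M^{-1}$ and $\mathbb E\exp\{(u^Tx)^2/M\}\le2$.

Let $\mathcal P=\mathcal P_p(s,M)$ be the class of laws satisfying A2–A4. Limits are taken as $n\to\infty$, with $p=p_n$ and with $s,M,\tau$ fixed.

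Let $F$ be the law of $(x,y)$ and let $H(t)=\mathbb P(z\ge t)$. For a function $\varphi(x,y)$, put $m_\varphi(t)=\mathbb E(\varphi\mid y>t)$ and
$$\psi_\varphi(o)=w\{\varphi(x,z)-m_\varphi(z)\}-\iint\mathbb I(t\le z)\frac{\varphi(x',t)-m_\varphi(t)}{H(t)}\,F(dx',dt). \tag{6}$$
This is the influence function of the KM-weighted average of $\varphi$. For a unit vector $a$, define
$$J=\mathbb E\{f_x(0)xx^T\},\qquad \varphi_a=a^TJ^{-1}x\{\tau-\mathbb I(\varepsilon\le0)\},\qquad \psi_a=\psi_{\varphi_a},\qquad \sigma_a^2=\mathbb E\psi_a^2.$$
By Lemma A1, $\psi_a$ has mean zero, and $\sigma_a$ is bounded above and away from zero on $\mathcal P$. Without censoring, $\sigma_a^2$ is the usual sandwich variance $\tau(1-\tau)a^TJ^{-1}\mathbb E(xx^T)J^{-1}a$.

**Theorem 1** (Bahadur representation)**.** *Suppose that A1 holds and $p\le n^{1-\eta}$. There is $A_0=A_0(M,\eta,\tau,K)$ with the following property. For every fixed $A\ge A_0$ and $s\ge1$, there is a constant $C$ such that, for each $\epsilon>0$,*
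$$\sup_{\mathbb P\in\mathcal P}\sup_{\|a\|=1}\mathbb P\Big\{\Big|a^T(\tilde\beta-\beta^*)-\frac1n\sum_{i=1}^n\psi_a(o_i)\Big|>C\Delta_n+\frac{\epsilon}{\sqrt n}\Big\}\to0. \tag{7}$$
*In particular, $a^T(\tilde\beta-\beta^*)=O_P(n^{-1/2}+\Delta_n)$, uniformly in $\mathbb P\in\mathcal P$ and in the choice of $a$.*

The estimator depends on neither $a$ nor $s$.

**Theorem 2** (Normal approximation)**.** *Under the conditions of Theorem 1,*
$$\sup_{\mathbb P\in\mathcal P}\sup_{\|a\|=1}\sup_{t\in\mathbb R}\Big|\mathbb P\big\{\sqrt n\,a^T(\tilde\beta-\beta^*)\le\sigma_at\big\}-\Phi(t)\Big|\le C\Big(\frac p{p_n^*}\Big)^{(s+1)/2}+o(1). \tag{8}$$
*Let $\hat s_a$ be the sample standard deviation of $a^T\tilde\beta^{(1)},\dots,a^T\tilde\beta^{(5)}$. If also $p=o(p_n^*)$, then $\hat s_a=O_P(n^{-1/2})$, and $\sqrt5\,a^T(\tilde\beta-\beta^*)/\hat s_a$ converges in law to Student's $t_4$ distribution, with the same uniformity.*

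The second statement gives confidence intervals without variance estimation, by the grouping device of Ibragimov and Müller [19].

For the lower bound, fix $\lambda\ge0$ and choose any design law and any censoring law with these properties:

- The design satisfies A4 and $|x_1|\le1$. Its last $\lfloor p/20\rfloor$ coordinates are independent standard normal variables, independent of the other coordinates.
- The censoring law satisfies $g(t)\ge e^{-\lambda(1+|t|)}$ for all $t$.

Let $\mathcal Q$ be the subclass of $\mathcal P$ with these two laws and with $\|\beta^*\|\le1$.

**Theorem 3** (Lower bound on the estimation error)**.** *There are $M_0=M_0(s,\tau,\lambda)$ and $c_0=c_0(s)>0$ such that, if $M\ge M_0$ and $p\le n$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{\mathbb P\in\mathcal Q}\mathbb P\big\{|\hat t-\beta_1^*|\ge c_0(n^{-1/2}+\Delta_n)\big\}\ge\frac14. \tag{9}$$
*The infimum is over all estimators, which may use the design and censoring laws.*

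Theorems 1 and 3 identify the minimax rate for $p\le n^{1-\eta}$. Their proofs also give exact conditions on the dimension.

**Theorem 4** (Critical dimension)**.** *Let $M\ge M_0(s,\tau,0)$ and $p\le n$, and let $a=a_n$ be unit vectors.*

*(i) There are estimators $\hat t_n$ with $\sqrt n(\hat t_n-a^T\beta^*)=O_P(1)$ uniformly on $\mathcal P$ if and only if $p=O(p_n^*)$.*

*(ii) There are estimators $\hat t_n$ and uniformly bounded numbers $\varsigma_n(\mathbb P)>0$ with*
$$\sup_{\mathbb P\in\mathcal P}\sup_t\big|\mathbb P\{\sqrt n(\hat t_n-a^T\beta^*)\le\varsigma_n(\mathbb P)\,t\}-\Phi(t)\big|\to0$$
*if and only if $p=o(p_n^*)$.*

**Remark 2.** *For $s=1$, A2 is the Lipschitz condition of [5,7]. A4 corresponds to their sub-Gaussian condition for standardized covariates. A3 replaces both the parametric censoring model of [7] and the bound on the weights used in its proofs. The kernel in A1 takes negative values, but it is never used in an objective function. The only optimization problem, in Step 2, is convex.*

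## 3. Examples

The illustrations in this section are analytical; no simulations are reported.

### 3.1. Range of Dimensions

Table 1 compares the growth conditions for normal approximation. The second and third rows use the same smoothness of the error density.

**Table 1.** Conditions on the dimension.

| Method | Censoring | Dimension | Status |
|---|---|---|---|
| Quantile regression [2,3] | none | $n^{1/3}$, up to logarithms | sufficient |
| Smoothing estimation [5,7] | none or parametric | $o(n^{3/8})$ | sufficient |
| $\tilde\beta$, $s=1$ | unknown, A3 | $o(n^{1/2}\log n)$ | necessary and sufficient on $\mathcal P$ |
| $\tilde\beta$, $s=2$ | unknown, A3 | $o(n^{2/3}\log n)$ | necessary and sufficient on $\mathcal P$ |
| $\tilde\beta$, $s=3$ | unknown, A3 | $o(n^{3/4}\log n)$ | necessary and sufficient on $\mathcal P$ |

### 3.2. Models Covered by the Lower Bound

Theorem 3 covers uncensored data and fixed shifted exponential censoring laws, the family used in the simulations of [7].

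If $x_1=1$, the target is the intercept. The errors in the proof are then independent of $x$, with a standard normal density or a small oscillating perturbation of it, up to a shift. If $x_1=\pm1$ is a randomized treatment and $x_2=1$, the target is a treatment coefficient, and the error density differs between the two arms.

There is no such obstruction in uncensored mean regression. Suppose that A4 holds, $\mathbb E(\varepsilon\mid x)=0$ and $\mathbb E(\varepsilon^2\mid x)\le M$. Given the design, the least squares contrast is unbiased with variance at most $Ma^T(\sum_ix_ix_i^T)^{-1}a$. It is therefore root-$n$ consistent whenever $p=o(n)$.

### 3.3. Computation

Step 3 and the inversion of $\hat J$ cost $O(np^2)$ operations. Step 4 has fixed depth, and each call makes at most $D^2$ further calls. Apart from five convex minimizations, $\tilde\beta$ therefore needs $O\{np^2+np(\log n)^C\}$ arithmetic operations and evaluations of $\mathcal K$ and its derivatives, where $C$ depends on $\eta$.

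## 4. Discussion

The rate has a simple interpretation. Estimating $p$ coefficients blurs each residual by about $\sqrt{p/n}$. Gaussian blur can be undone down to a scale that is smaller by a factor of order $\sqrt{\log n}$. An oscillation of an $s$-smooth density at scale $b$ can move a quantile by $b^{s+1}$, and $b=\sqrt{p/(n\log n)}$ gives $\Delta_n$.

The results have limitations.

- The estimator is built to establish the rate. Its nested sample splitting needs extremely large $n$, and $A_0$ depends on $M$.
- The upper bound requires $p\le n^{1-\eta}$. This contains the critical dimension when $\eta<1/(s+1)$, but excludes $p\asymp n$.
- We do not find the exact range of validity of the uncorrected estimator in [7], and we do not claim that $\sigma_a^2$ is the efficient variance.
- The lower bound makes no claim about slopes in the submodel with errors independent of $x$.
- Censoring that depends on the covariates is not covered.

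## 5. Conclusions

Under A2–A4 with $M$ large enough, the following statements hold.

1. For $p\le n^{1-\eta}$, the minimax rate in probability for one contrast is $n^{-1/2}+\{p/(n\log n)\}^{(s+1)/2}$.
2. In that range, a corrected smoothing estimator with KM weights attains the rate without knowledge of $s$ or of the censoring distribution.
3. For $p\le n$, uniformly valid, centered normal approximation at the root-$n$ rate is possible exactly when $p=o(n^{s/(s+1)}\log n)$.

## Appendix A

In the proofs of Theorems 1 and 2, $C$ denotes a constant depending only on $M,\eta,\tau,K$, and $C_s$ may also depend on $s$. Inequalities hold for large $n$, with a threshold that may depend on $A$ and $s$. The symbols $O_P$ and $o_P$ are uniform in the law and in the deterministic vectors and functions involved.

By A2 and A4, $M^{-2}I\preceq J\preceq M^2I$. Also, for $q\ge1$ and any real random variable $\zeta$,
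$$\|u^Tx\|_q\le C\sqrt q\,\|u\|,\qquad \big\|\,\|x\|^2\big\|_q\le C(p+q),\qquad \|\mathbb E(\zeta x)\|\le C\|\zeta\|_{4/3}. \tag{A1}$$
The second bound follows from a union bound over a $1/2$-net of the sphere, and the third from Hölder's inequality.

The kernel $K$ is a Schwartz function with integral one whose moments of positive order vanish. Bernstein's inequality for band-limited functions gives
$$\|K^{(k)}\|_q\le\|K\|_q,\qquad k\ge0,\quad 1\le q\le\infty. \tag{A2}$$

Three lemmas precede the proof of Theorem 1. The first is a uniform version of the martingale arguments of Gill [20] and Akritas [9].

**Lemma A1.** *Assume A2 and A3. Let $\hat g$ be the KM estimator from $o_1,\dots,o_N$, let $\omega=g/\hat g$, and let $F_y$ be the law of $y$.*

*(i) We have $\sup_t\omega(t)=O_P(1)$ and $(\int|\omega-1|^{4/3}dF_y)^{3/4}=O_P(N^{-1/2})$.*

*(ii) If $\|w\varphi\|_3<\infty$, then $\mathbb E\psi_\varphi=0$, $\mathbb E\psi_\varphi^2\ge\operatorname{Var}\varphi$ and $\|\psi_\varphi\|_3\le10\|w\varphi\|_3$. Moreover,*
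$$\frac1N\sum_{i=1}^N\frac{\delta_i\varphi(x_i,z_i)}{\hat g(z_i)}-\mathbb E\varphi=\frac1N\sum_{i=1}^N\psi_\varphi(o_i)+O_P(N^{-2/3})\|w\varphi\|_3.$$

**Proof of Lemma A1.** The function $S(t)=\mathbb P(y>t)$ is continuous, and $H=Sg$. Let $\hat S$ be the KM estimator of $S$, let $Y(t)=\#\{i:z_i\ge t\}$, and let $z^*=\max_iz_i$. Then $\hat S(t-)\hat g(t)=Y(t)/N$ for $t\le z^*$.

Use the filtration that reveals $(z_i,\delta_i,\delta_ix_i)$ at time $z_i$. The point process of the uncensored pairs $(x_i,z_i)$ has compensator $Y(t)F(dx,dt)/S(t)$. Let $\mathcal M$ be the compensated process. The ratio $U(t)=(\hat S/S)(t\wedge z^*)$ is a non-negative local martingale starting at one, with
$$dU(t)=-U(t-)\,\mathcal M(\mathbb R^p,dt)/Y(t),\qquad t\le z^*.$$

For $\kappa\ge1$, let $E_t$ be the event that
$$U(u-)\le\kappa\quad\text{and}\quad\kappa^{-1}\le\frac{Y(u)}{NH(u)}\le\kappa\qquad\text{for all }u\le t\wedge z^*.$$
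Its indicator is predictable. Each of the two upper bounds fails somewhere with probability at most $1/\kappa$, by the maximal inequality for non-negative supermartingales. The lower bound fails somewhere with probability at most $e\kappa e^{-\kappa}$ ([20], Lemma 2.7). Hence $\mathbb P(E_\infty)\to1$ uniformly as $\kappa\to\infty$.

The martingale isometry gives
$$\mathbb E[\{U(t-)-1\}^2;E_t]\le\kappa^3\int_{-\infty}^t\frac{dF_y}{NHS}\le\frac{\kappa^3}{NH(t)}.$$
For $t\le z^*$ we have $\omega(t)=U(t-)NH(t)/Y(t)$. For $t>z^*$ we have $\omega(t)\le\omega(z^*)$ and $Y(t)=0$. Thus, on $E_t$,
$$\omega(t)\le\kappa^2,\qquad|\omega(t)-1|\le\kappa^2\Big\{|U(t-)-1|+\Big|\frac{Y(t)}{NH(t)}-1\Big|\Big\}.$$
Since $Y(t)$ is binomial,
$$\mathbb E[\{\omega(t)-1\}^2;E_t]\le C_\kappa\min\Big\{1,\frac1{NH(t)}\Big\}. \tag{A3}$$
The variable $S(y)$ is uniform, so
$$\mathbb EH(y)^{-2/3}\le\{\mathbb Eg(y)^{-8/3}\}^{1/4}\{\mathbb ES(y)^{-8/9}\}^{3/4}\le C.$$
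Together with (A3) and Jensen's inequality, this proves (i).

For (ii), write $m=m_\varphi$. We use Hardy's inequality in this form: for a real random variable $\zeta$, the function $t\mapsto\mathbb E(f\mid\zeta\ge t)$, evaluated at $\zeta$, has $L^q$ norm at most $q\|f\|_q/(q-1)$. Monotonicity of $g$ gives
$$|m(t)|g(t)^{-2/3}\le\mathbb E\{|\varphi|g(y)^{-2/3}\mid y>t\}.$$
Therefore $\|w\{\varphi-m(y)\}\|_3\le\frac52\|w\varphi\|_3$. The integral in (6) is the adjoint of the Hardy operator for $\zeta=z$, applied to $w\{\varphi-m(y)\}$. This adjoint has norm at most three on $L^3$, so $\|\psi_\varphi\|_3\le10\|w\varphi\|_3$.

Next, $\sum_i\psi_\varphi(o_i)=\iint g^{-1}(\varphi-m)\,d\mathcal M$. Hence $\mathbb E\psi_\varphi=0$ and
$$\mathbb E\psi_\varphi^2=\mathbb E[\{\varphi-m(y)\}^2/g(y)].$$
This is smallest when $g=1$, and in that case (6) reduces to $\varphi-\mathbb E\varphi$. The variance bound follows.

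Integration by parts of $U(t)\,\mathbb E(\varphi;y>t)$ up to $z^*$ gives
$$\frac1N\sum_i\frac{\delta_i\varphi(x_i,z_i)}{\hat g(z_i)}-\mathbb E\varphi=\frac1N\iint\omega\,\frac{\varphi-m}{g}\,d\mathcal M-U(z^*)\,\mathbb E(\varphi;y>t)\big|_{t=z^*}.$$
We have $|\mathbb E(\varphi;y>t)|=|\mathbb E(w\varphi;z>t)|\le\|w\varphi\|_3\,\mathbb P(z>t)^{2/3}$. At $t=z^*$, the last probability has expectation at most $1/(N+1)$. So the boundary term is $O_P(N^{-2/3})\|w\varphi\|_3$.

It remains to replace $\omega$ by one. On $E_\infty$, the error equals $N^{-1}\iint\mathbb I(E_t)(\omega-1)g^{-1}(\varphi-m)\,d\mathcal M$. By (A3), the second moment of this integral is at most
$$\frac{C_\kappa}N\,\mathbb E\Big[w^2\{\varphi-m(y)\}^2\min\Big\{1,\frac1{NH(z)}\Big\}\Big]\le C_\kappa N^{-4/3}\|w\varphi\|_3^2.$$
The last step uses Hölder's inequality and $\mathbb P\{H(z)\le u\}\le u$. □

From now on, $\omega=g/\hat g$ refers to Step 1. Put $\theta=\beta^*-\hat\beta$ and $\nu=\sqrt{\log n/n}$, and note that $\nu\le r\le Cn^{-\eta/2}$.

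**Lemma A2.** *Suppose that $p\le n^{1-\eta}$. With probability tending to one uniformly on $\mathcal P$, the blocks $I_1,I_2,I_3$ are such that*
$$\|\omega(y)-1\|_{4/3}\le\nu,\qquad\|\omega(y)-1\|_4\le n^{-1/6}\log n,\qquad\|\hat w\|_3\le C, \tag{A4}$$
$$\|\theta\|\le Cr,\qquad\|\hat J-J\|\le Cr^{1/6}. \tag{A5}$$
*The norms in (A4) refer to a new observation.*

**Proof of Lemma A2.** By Lemma A1, the first bound in (A4) and $\sup\omega\le\log n$ hold with probability tending to one. Interpolation gives the second bound. The third follows from
$$\mathbb E\hat w^3=\mathbb E\{\omega(y)^3g(y)^{-2}\}\le8M+(\log n)^3M^{2/3}\,\mathbb P\{\omega(y)>2\}^{1/3}\le C.$$
Condition on such a block $I_1$. Then $\mathbb E(\hat w\mid x,y)=\omega(y)$.

Let
$$\hat Q(v)=\frac1N\sum_{i\in I_2}\hat w_i\{\ell(\varepsilon_i-x_i^Tv)-\ell(\varepsilon_i)\},\qquad Q=\mathbb E\hat Q.$$
The loss $\ell$ is 1-Lipschitz, so replacing $\omega$ by one changes $Q(v)$ by at most $C\nu\|v\|$. After this replacement, the gradient is $Jv+O(\|v\|^2+r^{8/5})$, because $f_x$ is $M$-Lipschitz. Hence
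$$Q(v)\ge\tfrac12v^TJv-C(\|v\|^3+r\|v\|).$$

We claim that, for a given radius $t$, $\sup_{\|v\|\le t}|\hat Q-Q|\le Ctr$ with probability tending to one. Replace $\hat w_i$ by zero when $\hat w_i\|x_i\|>\sqrt p\,N^{9/20}$. Since $\mathbb E(\hat w\|x\|)^{5/2}\le Cp^{5/4}$, this alters some weight with probability $O(N^{-1/8})$. It alters $Q$ by at most $Ct\sqrt p\,N^{-27/40}$.

For the truncated weights, symmetrization and contraction bound the expected supremum by $Ct\sqrt{p/N}$. The summands have variance at most $\mathsf v=Ct^2$ and are bounded by $\mathsf b=t\sqrt p\,N^{9/20}$. By Talagrand's inequality [21], with probability at least $1-e^{-u}$ the supremum is at most twice its expectation plus $C(\sqrt{\mathsf vu/N}+\mathsf bu/N)$. Taking $u=\log n$ proves the claim.

If $t$ is a large enough constant multiple of $r$, it follows that $\hat Q>0$ on the sphere $\|v\|=t$. Convexity and $\hat Q(0)=0$ then give $\|\theta\|\le t$.

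Now condition on $I_2$ as well. Removing the truncation of the weights changes $\mathbb E\hat J$ in operator norm by at most
$$Cb_0^{1/2}\sup_{\|u\|=1}\mathbb E\{\hat w^{5/2}(u^Tx)^2\}\le Cb_0^{1/2}.$$
Replacing $\omega$ by one costs $C\nu/b_0$, and the remaining bias is at most $C(b_0+r)$. For unit $u$, the summands of $u^T\hat Ju$ have sub-exponential norm at most $Cb_0^{-2}$. Bernstein's inequality and a $1/4$-net give $\|\hat J-\mathbb E\hat J\|\le Cb_0^{-2}r$ with probability at least $1-2/n$. Since $b_0=r^{1/3}$, (A5) follows. □

Until the end of the proof of Theorem 1, condition on blocks $I_1,I_2,I_3$ satisfying (A4) and (A5). Write $e=y-x^T\hat\beta=\varepsilon+x^T\theta$. This agrees with the residual in Step 2 whenever $\delta=1$. Define
$$\Psi_b(v)=\mathbb E\Big[\omega(y)\Big\{\mathcal K\Big(\frac{x^Tv-e}b\Big)-\tau\Big\}x\Big],$$
and let $\Psi_b^0$ be the same expression with $\omega=1$.

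If $F_x$ is the distribution function of $f_x$, the vanishing moments of $K$ give
$$\mathbb E[\mathcal K\{(t-\varepsilon)/b\}\mid x]=\int K(u)F_x(t-bu)\,du=F_x(t)+O(b^{s+1}).$$
Using $|F_x(t)-\tau-f_x(0)t|\le Mt^2/2$, (A1) and (A4), we obtain
$$\|\Psi_b^0(v)-J(v-\theta)\|\le C\|v-\theta\|^2+C_sb^{s+1},\qquad\|\Psi_b(v)-\Psi_b^0(v)\|\le C\nu. \tag{A6}$$
The difference $\mathcal K\{(x^Tv-e)/b\}-\mathcal K(-e/b)$ is bounded, and its conditional absolute mean is at most $M\|K\|_1|x^Tv|$. Its $L^8$ norm is thus at most $C\|v\|^{1/8}$. Hölder's inequality with exponents $4/3,8,8$ gives
$$\|\{\Psi_b(v)-\Psi_b(0)\}-\{\Psi_b^0(v)-\Psi_b^0(0)\}\|\le C\nu\|v\|^{1/8}. \tag{A7}$$

**Lemma A3.** *Let $|B|=m$ with $4D\le m\le N$, and put $r_m^2=(p+\log n)/m$. Suppose that*
$$n^{-1/3}\le b\le n^{-\eta/3},\qquad r_m/b\le\sqrt{\log n}/A.$$
*Suppose that all vectors $V(B_{kj})$ have the same mean $v$, and that*
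$$\|v\|\le C_1r,\qquad\operatorname{Cov}V(B_{kj})\preceq C_1I/|B_{kj}|.$$
*If $A$ is large enough in terms of $C_1,M,\eta,\tau,K$, then*
$$\big\|\mathbb ER_b(V;B)-v+\hat J^{-1}\{\Psi_b(v)-\Psi_b(0)\}\big\|\le\frac Cn, \tag{A8}$$
$$\operatorname{Cov}R_b(V;B)\preceq\frac{Cn^{-\eta/50}}m\,I. \tag{A9}$$
*Here $C$ may depend on $C_1$. The mean of $R_b(V;B)$ depends on $V$ and $B$ only through $v$.*

**Proof of Lemma A3.** By independence,
$$\mathbb ET_k=\mathbb E\Big\{\hat w\,\frac{K^{(k-1)}(-e/b)}{k!\,b^k}(x^Tv)^kx\Big\},\qquad k\ge1.$$
This proves the last assertion. These are the Taylor terms of $\Psi_b(v)-\Psi_b(0)$. By (A1), (A2) and (A4), the remainder after order $D$ has norm at most
$$\frac{C(C\sqrt{D+1}\,\|v\|)^{D+1}}{(D+1)!\,b^{D+1}}\le C\Big(\frac{Cr}{b\sqrt{D+1}}\Big)^{D+1}\le C(C/A)^{D+1}.$$
For large $A$ this is at most $C/n$, which proves (A8).

Fix a unit vector $a$, and put $u=\hat J^{-1}a$ and $V_{kj}=V(B_{kj})$. Since $|B_{kj}|\ge m/(4k)$, for each fixed $x$ we have
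$$\mathbb E(x^TV_{kj})^2\le q_k(x):=(x^Tv)^2+4C_1k\|x\|^2/m.$$
By (A1), $k\le D$ and $r\le r_m$,
$$\|q_k(x)\|_{9k}\le Ckr_m^2. \tag{A10}$$
Set $t=Cr_m^2/b^2$ with $C$ large enough. Then $t\le C\log n/A^2$.

Let $\bar T_k$ be the conditional mean of $u^TT_k$ given the observations in $B\setminus B'$. The residual $e$ has density at most $M$, so (A2) gives $\mathbb E|K^{(k-1)}(-e/b)|^{18}\le Cb$. Integrate first over the independent vectors $V_{k1},\dots,V_{kk}$, and then apply Hölder's inequality with exponents $3/2,9,9,9$. This yields
$$\begin{aligned}\operatorname{Var}(u^TT_k-\bar T_k)&\le\frac{2\,\mathbb E\{\hat w^2(u^Tx)^2K^{(k-1)}(-e/b)^2q_k(x)^k\}}{m\,(k!)^2b^{2k}}\\&\le\frac{Cb^{1/9}}m\,\frac{(Ckr_m^2)^k}{(k!)^2b^{2k}}\le\frac{Cn^{-\eta/27}}m\,\frac{t^k}{k!}.\end{aligned} \tag{A11}$$

To handle $\bar T_k$, define
$$\mu_k(x)=b^{-1}\mathbb E\{\omega(y)K^{(k-1)}(-e/b)\mid x\}-\mathbb I(k=1)f_x(0).$$
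With $\omega=1$, the first term equals $\int K^{(k-1)}(t')f_x(-bt'-x^T\theta)\,dt'$. For $k=1$, this is $f_x(0)+O(b+|x^T\theta|)$. For $k\ge2$, integration by parts bounds it by $Mb\|K^{(k-2)}\|_1\le Cb$. By conditional Hölder, the contribution of $\omega-1$ is at most
$$Cb^{-1/4}\,\mathbb E\{|\omega(y)-1|^4\mid x\}^{1/4}.$$
Therefore, uniformly in $k$,
$$\|\mu_k\|_4\le C(b+r+n^{-1/12}\log n)\le Cn^{-\eta/54}.$$

We have $\bar T_k=\mathbb I(k=1)u^TJV_{11}+W_k$, where
$$W_k=\frac1{k!\,b^{k-1}}\,\mathbb E_x\Big\{(u^Tx)\mu_k(x)\prod_{j=1}^kx^TV_{kj}\Big\}$$
and $\mathbb E_x$ integrates over a new covariate vector. The variable $W_k$ is linear in each $V_{kj}$. The Efron–Stein inequality, the third bound in (A1), and (A10) give
$$\operatorname{Var}W_k\le k\cdot\frac{Ck}m\cdot\frac{\mathbb E\{(u^Tx)^2\mu_k(x)^2q_k(x)^{k-1}\}}{(k!)^2b^{2k-2}}\le\frac{Cn^{-\eta/27}}m\,\frac{t^{k-1}}{(k-1)!}. \tag{A12}$$

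Finally,
$$a^TR_b(V;B)=a^T(I-\hat J^{-1}J)V_{11}-\sum_{k=1}^DW_k-\sum_{k=1}^D(u^TT_k-\bar T_k).$$
The first term has standard deviation at most $Cr^{1/6}m^{-1/2}$. Cauchy–Schwarz gives $\sum_{k\ge0}(t^k/k!)^{1/2}\le\sqrt2\,e^t$. Adding the standard deviations in (A11) and (A12), we get
$$\operatorname{sd}\{a^TR_b(V;B)\}\le Cm^{-1/2}n^{-\eta/54+C/A^2}.$$
For large $A$, this proves (A9). □

**Proof of Theorem 1.** We first show by induction on $l\le L$ that, whenever $N(4D)^{l-L-1}\le|B|\le N$,
$$\mathbb EV_l(B)=v_l,\qquad\|v_l\|\le C_1r,\qquad\operatorname{Cov}V_l(B)\preceq C_1I/|B|. \tag{A13}$$
Here $v_l$ does not depend on $B$, and $C_1$ depends on neither $A$ nor $s$.

The case $l=0$ is trivial. For the step from $l$ to $l+1$, we have $m=|B|\ge N(4D)^{l-L}$. The sets $B_{kj}$ have at least $m/(4D)$ elements, so the induction hypothesis applies to them. Also
$$r_m/h_1\le r/h\le\sqrt{\log n}/A,\qquad n^{-1/3}\le h\le h_1\le n^{-\eta/3}.$$
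Thus Lemma A3 applies. Since $\mathbb ET_0=\Psi_{h_1}(0)$,
$$v_{l+1}=v_l-\hat J^{-1}\Psi_{h_1}(v_l)+O(n^{-1}).$$
By (A5) and (A6),
$$\|v_{l+1}-\theta\|\le Cr^{1/6}\|v_l-\theta\|+C_sh_1^{s+1}+C\nu. \tag{A14}$$
We have $h_1^{s+1}\le h_1^2=o(r)$ and $\operatorname{Cov}T_0\preceq CI/m$. Hence
$$\|v_{l+1}\|\le\{C+o(1)\}r,\qquad\operatorname{Cov}V_{l+1}(B)\preceq\{C+o(1)\}I/m.$$
In these two bounds, $C_1$, $A$ and $s$ enter only through the $o(1)$ terms. We may therefore fix $C_1>C$ and then choose $A_0$ by Lemma A3. This completes the induction.

Iterating (A14), and using $r^{L/6}\le C/n$, gives
$$\|v_L-\theta\|\le C_s(h_1^{s+1}+\nu).$$

Apply Lemma A3 once more, to $R=R_h(V_L;I_4)$. By (A9), $a^T(R-\mathbb ER)=o_P(n^{-1/2})$. By (A5)–(A8),
$$\begin{aligned}\|\mathbb ER-\theta-\hat J^{-1}\Psi_h^0(0)\|&\le\|v_L-\theta-\hat J^{-1}\Psi_h^0(v_L)\|+C\nu r^{1/8}+C/n\\&\le C_sr^{1/6}(h_1^{s+1}+\nu)+C_sh^{s+1}+o(n^{-1/2})\\&\le C_sh^{s+1}+o(n^{-1/2}).\end{aligned} \tag{A15}$$
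The last step holds because $h_1/h$ is at most a fixed power of $\log n$, while $r\le Cn^{-\eta/2}$.

Let $\varphi=a^T\hat J^{-1}x\{\tau-\mathcal K(-e/h)\}$, so that $\mathbb E\varphi=-a^T\hat J^{-1}\Psi_h^0(0)$. The function $\mathcal K(-e/h)-\mathbb I(\varepsilon\le0)$ is bounded and has absolute mean at most $C(h+r)$. With (A5), this gives
$$\|w(\varphi-\varphi_a)\|_3\le\|w\|_4\|\varphi-\varphi_a\|_{12}\to0.$$
Apply Lemma A1(ii) to the independent block $I_5$. By linearity of $\varphi\mapsto\psi_\varphi$,
$$\frac1N\sum_{i\in I_5}\frac{\delta_i\varphi(x_i,z_i)}{\check g(z_i)}=\mathbb E\varphi+\frac1N\sum_{i\in I_5}\psi_a(o_i)+o_P(n^{-1/2}).$$
Insert this and (A15) into (5). Since $h^{s+1}=O(\Delta_n+n^{-2/3})$, we obtain
$$a^T(\tilde\beta^{(1)}-\beta^*)=\frac1N\sum_{i\in I_5}\psi_a(o_i)+O(\Delta_n)+o_P(n^{-1/2}). \tag{A16}$$
By Lemma A2 this also holds unconditionally. Average over the five cyclic permutations. The at most four unused observations contribute $O_P(n^{-1})$, and (7) follows. □

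**Proof of Theorem 2.** Lemma A1 gives $\sigma_a^2\ge\operatorname{Var}\varphi_a\ge1/C$ and $\mathbb E|\psi_a|^3\le C$. The classical Berry–Esseen theorem therefore applies uniformly to the average in (7). Since $\Phi$ is Lipschitz, (8) follows from (7).

If $p=o(p_n^*)$, then $\Delta_n=o(n^{-1/2})$. The leading terms of the five expansions (A16) use disjoint blocks. Hence the five variables $\sqrt N\,a^T(\tilde\beta^{(j)}-\beta^*)/\sigma_a$ converge jointly to independent standard normal variables, along every sequence of laws and unit vectors. The continuous mapping theorem proves the remaining assertions. □

The lower bound rests on the next lemma. The $k$th *chaos* of a standard normal vector is the span of the products of Hermite polynomials of total degree $k$. It does not depend on the orthonormal basis used.

**Lemma A4.** *Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^n$. Let $P$ be the orthogonal projection onto an independent, uniformly distributed subspace of dimension $d<n$. If $f(\xi)\in L^2$ has chaos components $f_k$, then*
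$$\mathbb E\big[\mathbb E\{f(\xi)\mid P,\ \xi+P\xi'\}^2\big]\le\sum_{k\ge0}\exp\Big(-\frac{dk}{4n+6k}\Big)\|f_k\|_2^2. \tag{A17}$$

**Proof of Lemma A4.** First let $f$ belong to the $k$th chaos, with $k\ge1$ and $\|f\|_2=1$. For a unit vector $u$, let $\Pi_u$ integrate out the coordinate $u^T\xi$. We claim that, for $u$ uniform on the sphere,
$$\mathbb E\|\Pi_uf\|_2^2\le1-\pi_k,\qquad\pi_k=\frac k{2n+3k}. \tag{A18}$$

We have $\sum_i\|\partial_if\|_2^2=k$ and $\sum_{i,j}\|\partial_i\partial_jf\|_2^2=k(k-1)$. The adjoints $\partial_i^*=\xi_i-\partial_i$ satisfy $\partial_j\partial_i^*-\partial_i^*\partial_j=\mathbb I(i=j)$. For $f_{ij}=\partial_i^*\partial_jf$, it follows that
$$\sum_{i,j}\|f_{ij}\|_2^2=k(k-1)+nk,\qquad\sum_{i,j}\langle f_{ij},f_{ji}\rangle=\Big\|\sum_i\partial_i^2f\Big\|_2^2+k.$$
By Cauchy–Schwarz, $\|\sum_i\partial_i^2f\|_2^2\le k(n+k-2)$.

Define a random integer $\mathsf J$ as follows. Given $u$, let $\mathbb P(\mathsf J=j\mid u)$ be the squared norm of the part of $f$ with Hermite degree $j$ in $u^T\xi$. Then $\mathbb P(\mathsf J=0)=\mathbb E\|\Pi_uf\|_2^2$. The second and fourth moments of $u$ give
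$$\mathbb E\mathsf J=\mathbb E\|\partial_uf\|_2^2=\frac kn,$$
$$\mathbb E\mathsf J(\mathsf J-1)=\mathbb E\|\partial_u^2f\|_2^2=\frac{2k(k-1)+\|\sum_i\partial_i^2f\|_2^2}{n(n+2)}\le\frac kn+\frac{3k^2}{n^2}.$$
Hence $\mathbb P(\mathsf J\ge1)\ge(\mathbb E\mathsf J)^2/\mathbb E\mathsf J^2\ge\pi_k$, which proves (A18).

Take a uniformly distributed orthonormal basis $u_1,\dots,u_n$, with $P$ projecting onto its first $d$ vectors. For $E\subset\{1,\dots,d\}$, put $\Pi_E=\prod_{j\in E}\Pi_{u_j}$. The function $\Pi_uf$ lies in the $k$th chaos over $u^\perp$, and the next basis vector is uniform on the sphere of $u^\perp$. The bound (A18) only improves in a lower dimension. Iterating it gives, for general $f$,
$$\mathbb E\|\Pi_Ef_k\|_2^2\le(1-\pi_k)^{|E|}\|f_k\|_2^2.$$

Now expand $f$ in normalized Hermite products in the coordinates $u_j^T\xi$. Conditioning on $\xi+P\xi'$ maps these products to orthogonal functions. The product with degrees $(j_1,\dots,j_n)$ is mapped to a function of squared norm $2^{-(j_1+\dots+j_d)}$. Since $2^{-j}\le\{1+\mathbb I(j=0)\}/2$, the left side of (A17) is at most
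$$\sum_k2^{-d}\sum_E\mathbb E\|\Pi_Ef_k\|_2^2\le\sum_k(1-\pi_k/2)^d\|f_k\|_2^2.$$
This implies (A17). □

**Lemma A5.** *Let $p\to\infty$ and $p\le n$, and let $M$ be large enough in terms of $s,\tau,\lambda$. For large $n$ there are two priors on $\mathcal Q$, supported on $\beta_1^*=0$ and on $\beta_1^*=\gamma_n$ respectively, where $\gamma_n\ge c_1\Delta_n$ and $c_1=c_1(s)>0$. The total variation distance between the two resulting laws of the sample tends to zero.*

**Proof of Lemma A5.** Let $d=\lfloor p/20\rfloor$ and $q=\Phi^{-1}(\tau)$, and let $\phi$ be the standard normal density. Put $\bar b^2=d/(20n\log n)$, so that $\bar b\to0$. For large $n$, choose $b\in[\bar b/2,\bar b]$ with $q/b\in2\pi\mathbb Z$. Set $\gamma_n=b^{s+1}$. Then $\gamma_n\ge c_1\Delta_n$.

*The two models.* Two integrations by parts give, uniformly in $t$,
$$\Gamma(t):=\int_{-\infty}^t\phi(u)\sin(u/b)\,du=-b\phi(t)\cos(t/b)+O(b^2).$$
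Since $\gamma_n/b\to0$, we have $\Gamma(q+\gamma_nx_1)=-b\phi(q)\{1+o(1)\}$ uniformly in $|x_1|\le1$. Define
$$\alpha(x_1)=\frac{\tau-\Phi(q+\gamma_nx_1)}{\Gamma(q+\gamma_nx_1)}.$$
Then $|\alpha(x_1)|\le2b^s$, and
$$\phi(t)\{1+\alpha(x_1)\sin(t/b)\} \tag{A19}$$
is a probability density whose $\tau$-quantile is exactly $q+\gamma_nx_1$.

Let $\zeta$ consist of the last $d$ coordinates of $x$, and put
$$y=\zeta^T\vartheta+\xi-q.$$
Under the first hypothesis, $\xi$ is standard normal and independent of $x$. Under the second, it has conditional density (A19). Model (1) holds with $\beta^*=(0,\dots,0,\vartheta)$ in the first case and $\beta^*=(\gamma_n,0,\dots,0,\vartheta)$ in the second.

The $j$th derivative of $b^s\phi(t)\sin(t/b)$ is uniformly $O(b^{s-j})$ for $j\le s_0+1$. Interpolating between $j=s_0$ and $j=s_0+1$ bounds its Hölder norm. The density at the quantile is at least $\phi(q)/2$, so A2 holds. If $\|\vartheta\|^2\le1/2$, then $\|\beta^*\|\le1$ and $\mathbb Ee^{3\lambda(1+|y|)}$ is bounded, so A3 holds. Thus both laws belong to $\mathcal Q$.

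Give $\vartheta$ the prior $N(0,4I_d/n)$. Since $d\le n/20$, the event $\|\vartheta\|^2\le1/2$ has probability tending to one. Conditioning on it changes each mixture by $o(1)$ in total variation, so it suffices to compare the unconditioned mixtures. Censoring cannot increase their distance, so we may also reveal all responses.

*Reduction to a random projection.* Condition on all covariates, and let $\mathbf Z$ be the $n\times d$ matrix with rows $\zeta_i^T$. The projection $P$ onto its column space is uniformly distributed and independent of the $x_{i1}$.

The smallest singular value of $\mathbf Z$ is at least $\sqrt n-\sqrt d-t$ with probability at least $1-2e^{-t^2/2}$ ([22], Corollary 5.35). Hence $4\mathbf Z\mathbf Z^T/n\succeq P$ with probability tending to one. On this event, $\mathbf Z\vartheta$ has the law of $P\xi'$ plus an independent centered normal vector, where $\xi'$ is standard normal in $\mathbb R^n$.

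Adding independent noise cannot increase total variation. It therefore suffices to compare the two conditional laws of $\xi+P\xi'$, where $\xi=(\xi_1,\dots,\xi_n)$ now denotes the vector of errors. Their likelihood ratio is the conditional expectation, under the first hypothesis, of
$$f(\xi)=\prod_{i=1}^n\{1+\alpha_i\sin(\xi_i/b)\},\qquad\alpha_i=\alpha(x_{i1}).$$
The function $f$ does not depend on $P$.

*The second moment.* Put $\varrho=e^{-d/(10n)}$. Treating $k\le n$ and $k>n$ separately gives
$$\exp\Big(-\frac{dk}{4n+6k}\Big)\le\varrho^k+e^{-d/10}.$$
Let $\chi^2$ be the chi-squared divergence between the two conditional laws. For fixed $x_{11},\dots,x_{n1}$, Lemma A4 yields
$$1+\mathbb E\chi^2\le\sum_k\varrho^k\|f_k\|_2^2+e^{-d/10}\|f\|_2^2. \tag{A20}$$

By Mehler's formula, the sum equals $\mathbb Ef(\xi)f(\bar\xi)$, where the pairs $(\xi_i,\bar\xi_i)$ are independent and standard bivariate normal with correlation $\varrho$. Since $1-\varrho\ge d/(20n)\ge b^2\log n$,
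$$0\le\mathbb E\sin(\xi_i/b)\sin(\bar\xi_i/b)=\tfrac12\{e^{-(1-\varrho)/b^2}-e^{-(1+\varrho)/b^2}\}\le\frac1n.$$
The sum in (A20) is therefore at most $\prod_i(1+\alpha_i^2/n)\le\exp(4b^{2s})$, which tends to one.

For the other term we use $s\ge1$:
$$e^{-d/10}\|f\|_2^2\le\exp\Big(-\frac d{10}+4nb^{2s}\Big)\le\exp\Big(-\frac d{10}+\frac d{5\log n}\Big)\to0.$$
Thus $\mathbb E\chi^2\to0$, uniformly in the $x_{i1}$. Total variation is at most $\frac12\sqrt{\chi^2}$, and averaging over the covariates completes the proof. □

**Proof of Theorem 3.** Suppose that two mixtures have total variation distance $\mathsf T$ and that their values of $\beta_1^*$ differ by $\gamma$. Then every estimator makes an error of at least $\gamma/2$, with probability at least $(1-\mathsf T)/2$, under one of them.

Along indices with $\Delta_n\ge n^{-1/2}$, we have $p\ge p_n^*\to\infty$, and Lemma A5 gives (9).

Along the other indices, take $y=\beta_1^*x_1+\xi-\Phi^{-1}(\tau)$, with $\xi$ standard normal and independent of $x$, and with $\beta_1^*\in\{0,n^{-1/2}\}$. The Kullback–Leibler divergence between the two uncensored samples is at most $1/2$. Pinsker's inequality gives $\mathsf T\le1/2$, and (9) follows again. □

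**Proof of Theorem 4.** If $p=O(p_n^*)$, then $p\le n^{1-\eta}$ for large $n$, with $\eta=1/(2s+2)$. Sufficiency in (i) and (ii) therefore follows from Theorems 1 and 2.

For necessity, note that $\mathcal P$ is invariant under rotations of $x$. We may thus assume that $a^T\beta^*=\beta_1^*$. Take $c=\infty$, $x_1=1$ and the other covariates independent standard normal. This design satisfies A4, after increasing $M_0$ to an absolute constant if needed. Theorem 3 shows that root-$n$ estimation requires $\sqrt n\,\Delta_n=O(1)$, that is, $p=O(p_n^*)$. This proves (i).

Suppose that the approximation in (ii) holds with $\varsigma_n\le C$, and that $p/p_n^*$ is bounded away from zero along a subsequence. On that subsequence, Lemma A5 gives $\sqrt n\,\gamma_n\ge c_2>0$. Under the mixture with $\beta_1^*=\gamma_n$, the probability of $\{\hat t_n\le\gamma_n\}$ tends to $1/2$. Under the mixture with $\beta_1^*=0$, its lower limit is at least $\Phi(c_2/C)>1/2$. This contradicts the vanishing total variation distance between the mixtures. □
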